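# Estimating a Directed Tree for Extremes under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a root-directed tree from noisy observations of a max-linear Bayesian network with Gumbel innovations. Tran, Buck and Klüppelberg showed that their estimator QTree is consistent when the noise is identically distributed, symmetric and light-tailed. We give an estimator of the same computational cost that is consistent for all independent noise distributions. We bound its sample size in terms of the number of nodes, the weakest edge, the strongest edge and the tail of the noise, and we prove matching minimax lower bounds outside one boundary case. The optimal sample size has two phase transitions in the tail of the noise. Even for Gaussian noise, it is polynomially smaller than that of the estimator in the earlier theorem.

*Keywords:* Bayesian network, causal inference, extreme value analysis, max-linear model, measurement error, minimax rate.

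## 1 Introduction

Floods and other rare events spread along networks, and one would like to read the network off records of such events. The max-linear Bayesian networks of Gissibl and Klüppelberg (2018) are a basic model for this task. On the logarithmic scale, each node takes the largest of its shifted parent values and an independent innovation. Without noise, the difference between a node and one of its ancestors has an atom at its left endpoint, which reveals the graph (Gissibl et al., 2021). Measurement error destroys this atom.

Several papers allow for noise. Buck and Klüppelberg (2021) treat one-sided noise that propagates through the network. Adams et al. (2025) estimate the edge weights of a known graph under Gaussian noise.

Other methods rely on the joint tail of the observations. Gnecco et al. (2021) estimate a causal order from causal tail coefficients, and Bücher and Krali (2026) turn these coefficients into asymptotic confidence graphs. Routh (2026) and Li and Castro-Camilo (2026) prove consistency for methods based on extremal ratios and on tail asymmetry. These papers cover more general graphs or mechanisms than ours, but need the causal structure to be visible in the observed tail, which heavy noise can dominate. For undirected extremal trees, Engelke and Volgushev (2022) give high-dimensional guarantees. To our knowledge, the optimal sample size has not been determined for a max-linear network with measurement error.

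### 1.1 The Extremal River Problem under noise

The closest work is Tran, Buck and Klüppelberg (2024), abbreviated TBK. Their *Extremal River Problem* is to find a root-directed spanning tree from observations of a max-linear network with independent noise in each coordinate. Their algorithm QTree scores each ordered pair of nodes by a quantile gap of the observed differences and returns a spanning tree of minimum score.

Their Theorem 1 assumes i.i.d. Gumbel innovations and i.i.d. symmetric noise whose density decays like $e^{-Kx^p}$ with $p>1$. It states that QTree is strongly consistent if its quantile levels lie below some $r^*>0$. The number $r^*$ depends on the unknown model, and no sample size is given. Their Remark 4 explains why QTree needs the noise to have a lighter tail than the signal.

It is not obvious that such restrictions can be avoided. For Gaussian tree models, independent noise of unknown variances can make the tree unidentifiable (Katiyar et al., 2019).

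### 1.2 Main contributions and structure of the paper

We propose an algorithm ATree ("adaptive tree") and prove three results.

1. ATree is strongly consistent for **arbitrary** independent noise. The noise may be skewed, discrete, without moments, and different at each node. No unknown threshold enters. We also bound the sample size for exact recovery (Theorem 1).
2. The bounds are minimax optimal up to constant factors, apart from a logarithmic factor in one boundary case (Theorem 2).
3. Under Gaussian noise, QTree in the form covered by TBK's theorem needs polynomially more observations, whatever its quantile levels (Proposition 1).

For example, suppose that each parent determines the value of its child with a probability in $[\delta,1-\gamma]$. Let the innovations have scale one and the noise be $N(0,\sigma^2)$. Then the optimal sample size for recovering a tree on $d$ nodes with probability $1-1/d$ is of the exact order
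$$\Big(\frac1\delta+\frac1\gamma\, e^{2\sigma\sqrt{\log(1/\gamma)}}\Big)\log d .$$
QTree needs order $1/(\delta\gamma^2)$ observations to achieve a small constant error probability, already for $d=3$.

Section 2 presents the model, the algorithm and the two theorems. Section 3 makes the comparison to QTree, and Section 4 is a summary. All proofs are in the Supplementary Material.

**Notations.** We write $j\to i$ for an edge and $j\rightsquigarrow i$ for a directed path of positive length. A standard Gumbel variable has distribution function $\exp(-e^{-x})$ and density $g$. The letter $\Lambda$ denotes a standard logistic variable, that is, a difference of two independent standard Gumbel variables. Positive constants $c,C$ depend only on the noise class and may change from line to line.

## 2 The algorithm

### 2.1 The data generation model

Let $\mathcal T$ be a *root-directed forest* on $V=\{1,\dots,d\}$, $d\ge2$: a directed acyclic graph in which every node has at most one child. Root-directed spanning trees are the connected case. We observe i.i.d. copies $Y^1,\dots,Y^n$ of the vector $Y$ given by
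$$X_i=\bigvee_{j:\,j\to i}(c_{ij}+X_j)\vee Z_i,\qquad Y_i=X_i+\varepsilon_i,\qquad i\in V. \tag{1}$$
All $Z_i$ and $\varepsilon_i$ are independent. The $Z_i$ are Gumbel variables with a common scale $\beta$ and arbitrary locations. The weights, the locations, $\beta$ and the noise distributions are unknown.

The noise in (1) is added after the recursion. This is the model of TBK's problem statement (their equation (4)), of their proof and of their simulations. Their display (9) could also be read as feeding the noise into the recursion; we do not study that variant.

The *driving probability* of an edge $j\to i$ is $p_{ij}=P(X_i=c_{ij}+X_j)\in(0,1)$. For finite-sample statements we assume that
$$\delta\le p_{ij}\le1-\gamma\quad\text{for all edges }j\to i, \tag{2}$$
where $\delta,\gamma\in(0,1/16]$. Every model satisfies (2) for some $\delta$ and $\gamma$. The depth of $\mathcal T$ is unrestricted.

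We say that the noise is in one of the classes of Table 1 if $\varepsilon=\varepsilon_i/\beta$ satisfies the stated condition for each $i$. Every model has its noise in $\mathcal N_0(M)$ for some $M$.

**Table 1.** Noise classes, with the costs $R_w$ of weak edges and $R_s$ of strong edges.

| Class | Condition | $R_w$ | $R_s$ |
|---|---|---|---|
| $\mathcal N_0(M)$ | $P(\lvert\varepsilon\rvert>M)\le0.01$ | $\delta^{-2}$ | $\gamma^{-2}$ |
| $\mathcal N_a(M)$, $0<a<1$ | $Ee^{a\lvert\varepsilon\rvert}\le M$ | $\delta^{-(2-a)}$ | $\gamma^{-2}$ |
| $\mathcal N_a(M)$, $1\le a\le2$ | $Ee^{a\lvert\varepsilon\rvert}\le M$ | $\delta^{-1}$ | $\gamma^{-2}$ |
| $\mathcal N_a(M)$, $2<a<\infty$ | $Ee^{a\lvert\varepsilon\rvert}\le M$ | $\delta^{-1}$ | $\gamma^{-a/(a-1)}$ |
| $\mathcal N_G(\sigma)$, $\sigma>0$ | $Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t$ | $\delta^{-1}$ | $\gamma^{-1}e^{2\sigma\sqrt{\log(1/\gamma)}}$ |
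| $\mathcal N_\infty(M)$ | $\lvert\varepsilon\rvert\le M$ | $\delta^{-1}$ | $\gamma^{-1}$ |

### 2.2 Intuition of ATree

If $j\rightsquigarrow i$, then $X_i-X_j$ is skewed to the right. Noise can cancel this skewness in $Y_i-Y_j$. However, with independent copies $Y',Y''$ of $Y$, the variable
$$W_{ij}=(Y_i-Y_j)-(Y_i'-Y_j'') \tag{3}$$
is the centred difference $X_i-X_j$ plus an independent symmetric variable, whatever the noise. We show that a bounded function detects the skewness of $W_{ij}$. The signal is at least of order $p_{ij}(1-p_{ij})$, which gives the first row of Table 1.

For lighter noise, the extremes carry more information. A parent with small $p_{ij}$ affects its child mainly when the parent is very large, so we examine the largest values of $Y_j$. If $p_{ij}$ is close to one, then $X_i-X_j$ is constant except for rare upward jumps, so we compare the two extreme quantiles of $Y_i-Y_j$.

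Finally, we never compare the score of a child with that of a grandchild, since the two can be very close. It suffices to find a graph that contains all true edges and otherwise only joins nodes to their descendants. Its transitive reduction (Aho et al., 1972) is $\mathcal T$.

### 2.3 The ATree Algorithm

The only parameter is an integer $L\ge1$, which sets the error probability. Discarding at most five observations, assume that $6$ divides $n$. Put $N=n/3$ and $\lambda=L/n$, and assume $\lambda\le1/16$. We use three scores.

*The skewness score.* Let $s_i$ be the smallest $s$ such that at least 96% of the numbers $|Y_i^t-Y_i^{t+N}|$, $t\le N$, are at most $s$. For $i<j$ put $\rho_{ij}=\rho_{ji}=10(s_i\vee s_j)$ and
$$S_{ij}=-S_{ji}=-\frac1N\sum_{t=1}^N\arctan\frac{Y_i^t-Y_j^t-Y_i^{t+N}+Y_j^{t+2N}}{\rho_{ij}} .$$

*The quantile score.* With $U_{(1)}\le\dots\le U_{(n)}$ the ordered differences $Y_i^t-Y_j^t$, put
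$$Q_{ij}=U_{(n+1-4L)}+U_{(4L)}-U_{(n/2)}-U_{(n/2+1)} .$$

*The exceedance score.* Let $I_j(k)$ be the set of indices of the $k$ largest observations at node $j$, and put
$$K_{ij}(k)=|I_j(k)\cap I_i(n/2)|-k/2 .$$
We evaluate it at $k=n/2$ and at the *levels* $k_m=2^mL$, for those $m\ge1$ with $k_m\le n/\log(1/\lambda)$. Put $L_m=L+2\log m$.

Note that $Q_{ji}=-Q_{ij}$ and $K_{ji}(n/2)=K_{ij}(n/2)$.

> **Algorithm 1 (ATree).** Start with the empty graph $\hat{\mathcal G}$ on $V$. Apply Steps 1–3 to each unordered pair $\{i,j\}$.
>
> 1. If $|S_{ij}|>4\sqrt\lambda$, add $j\to i$ when $S_{ij}>0$, and $i\to j$ otherwise.
> 2. Else, if $K_{ij}(n/2)>n\lambda^{1/4}$, add $j\to i$ when $Q_{ij}>0$, and $i\to j$ otherwise.
> 3. Else, add $j\to i$ if $K_{ij}(k_m)>6\sqrt{k_mL_m}$ at some level. Do the same with $i$ and $j$ exchanged.
>
> If $\hat{\mathcal G}$ has a directed cycle, return the empty graph. Otherwise sort $\hat{\mathcal G}$ topologically, keep at each node only the edge to its earliest out-neighbour, if any, and return the result.

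**Remark 1.** ATree runs in time $O(d^2n)$, as does QTree; see Section S1.

**Remark 2.** The quantile score adapts TBK's quantile gaps. The exceedance score is a variant of the empirical causal tail coefficient of Gnecco et al. (2021), and scanning its levels follows the idea of higher criticism (Donoho and Jin, 2004). The skewness score is a bounded substitute for third-order cross-cumulants, whose use against measurement error goes back to Geary (1942).

#### 2.3.1 Theoretical properties of ATree

Throughout, $\eta\in(0,1/8]$ is an error probability.

**Theorem 1 (Consistency Theorem).** *Assume model (1).*

*(a) For arbitrary noise distributions, ATree with $L=\lceil2\log n\rceil$ almost surely returns $\mathcal T$ for all sufficiently large $n$.*

*(b) For each class in Table 1 there is a constant $C$ with the following property. If (2) holds and the noise is in that class, then ATree with $L=\lceil\log(16d^2/\eta)\rceil$ returns $\mathcal T$ with probability at least $1-\eta$ whenever*
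$$n\ge C\,(R_w+R_s)\log(d/\eta).$$
*For $0<a<1$ we also require $n\ge CR_w\log\log n$. This requirement can be dropped if the levels are replaced by a single level that depends on $a,M,n,L$.*

Apart from that last option, the algorithm is the same for all classes and uses no knowledge of $\beta$, $\delta$ or $\gamma$.

For the converse, put $\underline R_s=R_s$, except that $\underline R_s=\gamma^{-2}/\log^2(1/\gamma)$ when $a=2$.

**Theorem 2 (Optimality Theorem).** *Fix a class in Table 1. For $\mathcal N_a(M)$ with $a<\infty$, let $M$ exceed a constant depending on $a$. There is $c>0$ such that the following holds for all $d\ge3$, $\delta$, $\gamma$ and $\eta$.*

*(a) If an estimator errs with probability at most $\eta$ in every model that satisfies (2) and has its noise in the class, then*
$$n\ge c\,(R_w+\underline R_s)\log(d/\eta).$$

*(b) If this is required only for spanning trees, then*
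$$n\ge c\,\big\{(R_w+\gamma^{-1})\log(d/\eta)+\underline R_s\log(1/\eta)\big\}.$$

*Both bounds hold even if $\beta$ is known and the noise is i.i.d. with a symmetric law known to the estimator. For $\mathcal N_G(\sigma)$, the law of $\varepsilon_i/\beta$ can be taken to be $N(0,\sigma^2)$.*

Thus, for $a\ne2$, the minimax sample size is of order $(R_w+R_s)\log(d/\eta)$. This holds for forests at every $\eta$, and for spanning trees when $\eta\le1/d$. Weak edges become more costly than in the noise-free model below $a=1$. Strong edges become less costly than under arbitrary noise above $a=2$.

**Remark 3.** Every noise law allowed by TBK lies in $\mathcal N_a(M)$ for each finite $a$ and a suitable $M$. In their model, $C(\delta^{-1}+\gamma^{-1-o(1)})\log(d/\eta)$ observations therefore suffice, where $o(1)$ refers to $\gamma\to0$.

**Remark 4.** Theorem 2 uses the freedom of the innovation locations, which TBK fix at zero. Each model (1) is a coordinatewise shift of a model with zero locations. Hence the lower bounds also hold with zero locations for all estimators that are invariant under such shifts, including QTree and ATree.

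## 3 Comparison to QTree

TBK's theorem concerns QTree with cut-off $\alpha=0$, so that all observations are used. Both of its scores then have the form
$$w_{ij}=w(Y_i^1-Y_j^1,\dots,Y_i^n-Y_j^n), \tag{4}$$
where the measurable function $w$ is unchanged when a constant is added to all its arguments.

No score of this form is consistent under arbitrary noise. To see this, take the tree $1\to2$ with $\varepsilon_1=0$ and with $\varepsilon_2$ distributed as $X_1-X_2$. Then $Y_2-Y_1$ is symmetric, so it has the same law after the two nodes are exchanged.

Such scores are also inefficient under Gaussian noise.

**Proposition 1.** *Consider the tree $1\to2\to3$ with $p_{21}=\delta$, $p_{32}=1-\gamma$, $\beta=1$ and i.i.d. $N(0,\sigma^2)$ noise. There is $c=c(\sigma)>0$ such that, for every $n\le c/(\delta\gamma^2)$ and every score (4), the true tree fails to be the unique root-directed spanning tree of minimum score with probability at least $c$.*

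For $\delta=\gamma$ and a small fixed error probability, this version of QTree thus needs at least order $\delta^{-3}$ observations, whereas $\delta^{-1-o(1)}$ suffice for ATree. The proposition makes no claim about $\alpha>0$ or about the auto-tuned version of QTree, which TBK's theorem does not cover either.

## 4 Summary

We removed all distributional conditions on the independent noise from the consistency theorem of TBK, at no extra computational cost. We also determined the order of the optimal sample size over a scale of noise classes ranging from bounded to arbitrary noise.

Our bounds leave two gaps: a factor $\log^2(1/\gamma)$ at $a=2$, and a factor of at most $\log d$ in the strong-edge term for spanning trees with $\eta>1/d$. The constants are not optimised, and we have not evaluated ATree on data. Non-Gumbel innovations and general directed acyclic graphs are not treated.

# Supplementary Material

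Section S1 proves the complexity bound, Section S2 proves Theorem 1, Section S3 proves Theorem 2, and Section S4 proves Proposition 1.

## S1 Proof of the Complexity of ATree

An order statistic can be selected in linear time. The sets $I_j(k_m)$ are nested and have geometric sizes, so all of them are found in time $O(n)$ per node. Since $\sum_mk_m\le n$, all scores of one pair take time $O(n)$. Sorting and pruning $\hat{\mathcal G}$ take time $O(d^2)$. ∎

## S2 Proof of the Consistency Theorem

We first reduce the problem to pairs of nodes. We then analyse the three scores in turn and combine the results.

**Lemma S1.** *Suppose that $\hat{\mathcal G}$ contains every edge of $\mathcal T$, and that each edge $j\to i$ of $\hat{\mathcal G}$ satisfies $j\rightsquigarrow i$ in $\mathcal T$. Then ATree returns $\mathcal T$.*

*Proof.* The graph $\hat{\mathcal G}$ is acyclic, and roots of $\mathcal T$ have no out-neighbours in it. The out-neighbours of any other node are its child and some descendants of that child. Since $\mathcal T\subseteq\hat{\mathcal G}$, the child comes first in every topological order. ∎

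Solving the recursion gives $X_i=\bigvee_{k\in \mathrm{An}(i)}(c^*_{ik}+Z_k)$. Here $\mathrm{An}(i)$ consists of $i$ and its ancestors, and $c^*_{ik}$ is the total weight of the path from $k$ to $i$. By max-stability, $X_i$ is Gumbel with scale $\beta$.

ATree is invariant under coordinatewise shifts and under a common positive rescaling. **We therefore assume in this section that every $X_i$ is standard Gumbel.** Every class in Table 1 is contained in some $\mathcal N_0(M_0)$, and we fix such an $M_0$.

**Lemma S2.** *If neither of two distinct nodes $i,j$ is an ancestor of the other, then $Y_i$ and $Y_j$ are independent. If $j\rightsquigarrow i$, let $p$ be the product of the driving probabilities along the path, and let $q=1-p$. Then*
$$X_i=(X_j+\log p)\vee(G+\log q), \tag{S1}$$
*where $G$ is standard Gumbel and independent of $X_j$. The difference $D=X_i-X_j$ satisfies*
$$ED=0,\qquad D\ge\log p,\qquad P(D>x)=\frac q{q+e^x}\quad(x\ge\log p). \tag{S2}$$
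*Under (2), we have $q\ge\gamma$.*

*Proof.* This is the computation behind Proposition S1 of TBK. The descendants of a node lie on one path, so in the first case $\mathrm{An}(i)$ and $\mathrm{An}(j)$ are disjoint.

In the second case, $X_i$ is the maximum of $c^*_{ij}+X_j$ and an independent Gumbel variable built from $\mathrm{An}(i)\setminus\mathrm{An}(j)$. As the margins are standard, max-stability gives (S1) with $p=e^{c^*_{ij}}$. The first term of (S1) is the larger one with probability $p$. Hence $c_{ij}=\log p_{ij}$ on edges, and $p$ is the stated product. Finally $D=\log p\vee(\Lambda+\log q)$, and $ED=0$ because the margins agree. ∎

We use three standard inequalities (Massart, 1990; Boucheron et al., 2013, Chapter 2).

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution function of $N$ i.i.d. variables has uniform error above $x$ with probability at most $2e^{-2Nx^2}$.
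- Hoeffding's inequality: if $B$ is binomial with $n$ trials, each of the events $\pm(B-EB)\ge x$ has probability at most $e^{-2x^2/n}$.
- A consequence of Bernstein's inequality: if moreover $EB\le k$ and $0<L'\le k$, then for each sign
$$P\big(\pm(B-EB)>2\sqrt{kL'}\big)\le e^{-L'}. \tag{S3}$$

### S2.1 The skewness score

With $W_{ij}$ as in (3), put $\bar S_{ij}(\rho)=-E\arctan(W_{ij}/\rho)$.

**Lemma S3.** *We have $\bar S_{ji}=-\bar S_{ij}$, and $\bar S_{ij}=0$ if neither node is an ancestor of the other. Suppose that $j\rightsquigarrow i$ and that $P(|Y_k-Y_k'|>s)\le0.05$ for $k=i,j$. Then, for $\rho=10s$,*
$$\bar S_{ij}(\rho)\ge\frac{pq}{20\rho^3}.$$

*Proof.* Write $W_{ij}=D+\zeta$, where $D=X_i-X_j$ and
$$\zeta=(\varepsilon_i-\varepsilon_i')+(\varepsilon_j''-\varepsilon_j)+(X_j''-X_i').$$
The variable $\zeta$ is independent of $D$. Its characteristic function is $\phi=|\phi_{\varepsilon_i}|^2|\phi_{\varepsilon_j}|^2|\phi_G|^2\in[0,1]$. So $\zeta$ is symmetric, and its law does not depend on the order of $i,j$. If neither node is an ancestor of the other, $D$ is symmetric as well. This proves the first two claims.

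*Step 1: the smoothed test function.* Let $h(x)=E\arctan((x+\zeta)/\rho)$. This function is odd, and $\bar S_{ij}(\rho)=-Eh(D)$. Since $(1+z^2)^{-1}=\int_0^\infty e^{-t}\cos(tz)\,dt$, we have
$$J(x):=\rho\{h'(0)-h'(x)\}=\int_0^\infty e^{-t}\phi(t/\rho)\{1-\cos(tx/\rho)\}\,dt .$$
Let $\psi_k=|\phi_{\varepsilon_k}|^2|\phi_G|^2$ be the characteristic function of $Y_k-Y_k'$. By assumption, $1-\psi_k(t)\le0.1+s^2t^2/2$. As $\phi\ge\psi_i\psi_j\ge\psi_i+\psi_j-1$, we get $\phi(t/\rho)\ge0.8-t^2/100$. Moreover,
$$\int_0^\infty e^{-t}t^2(1-\cos tz)\,dt\le\min(12z^2,4)\le\frac{16z^2}{1+z^2}.$$
Hence $J(x)\ge0.64\,x^2/(\rho^2+x^2)$.

The variable $Y_k-Y_k'$ is a logistic variable plus an independent term, so its density is at most $1/4$. This forces $s\ge1.9$ and $\rho\ge19$. Using $\phi\le1$ for the upper bound, we obtain
$$\frac{(x\wedge4)^2}{2\rho^2}\le J(x)\le\frac{x^2}{\rho^2},\qquad x\ge0. \tag{S4}$$

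*Step 2: the two tails of $D$ cross once.* Put $\ell=\log(1/p)$ and $v(x)=P(D<-x)-P(D>x)$. By (S2),
$$v(x)=\frac1{1+qe^x}-\frac q{q+e^x}=\frac{1-q^2}{1+q^2+2q\cosh x}\qquad(0<x<\ell),$$
while $v(x)=-q/(q+e^x)$ for $x>\ell$. Since $\int_0^\infty v=-ED=0$, the positive and negative parts of $v$ have the same mass, namely $\omega=\log(1+pq)$.

Let $A\in(0,\ell)$ and $B\in(\ell,\infty)$ have density $|v|/\omega$ on their respective intervals. Since $h$ is odd,
$$\bar S_{ij}(\rho)=\int_0^\infty h'(x)v(x)\,dx=\frac\omega\rho\{EJ(B)-EJ(A)\}. \tag{S5}$$

*Step 3: comparing $A$ and $B$.* The density of $A$ decreases, so $EA^2\le\ell^2/3$. On $(0,\ell)$ we also have $v(x)=P(x+\log q<\Lambda\le x-\log q)$. Thus $A$ is distributed as $|\Lambda+\Upsilon|$ conditioned to be less than $\ell$, where $\Upsilon$ is independent and uniform on $[\log q,-\log q]$. This gives $EA^2\le(\pi^2+\log^2q)/3$, which is below $16/3$ when $\ell>4$. In all cases
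$$EA^2\le\tfrac13(\ell\wedge4)^2\le\tfrac13E(B\wedge4)^2 .$$
By concavity, $P(B>\ell+1)=\log(1+pq/e)/\omega\ge1/e$. Hence (S4) and (S5) yield
$$\bar S_{ij}(\rho)\ge\frac{\omega\,E(B\wedge4)^2}{6\rho^3}\ge\frac{\omega}{6e\rho^3}.$$
Finally, $pq\le1/4$ implies $\omega\ge0.89\,pq$. ∎

**Corollary S1.** *Let $\sqrt{3\lambda/2}\le0.01$ and $C_1=320(20M_0+60)^3$. Outside an event of probability at most $\{2d+d(d-1)\}e^{-L}$, the following statements hold.*

*(i) If Step 1 of ATree adds $j\to i$, then $j\rightsquigarrow i$.*

*(ii) If $j\rightsquigarrow i$ and Step 1 of ATree adds no edge for this pair, then $p\wedge q\le C_1\sqrt\lambda$.*

*Proof.* Apply the DKW inequality with $x=\sqrt{3\lambda/2}$ to the $d$ samples that define the $s_i$ and to the $d(d-1)/2$ samples of the $W_{ij}$. Suppose that all uniform errors are at most $x$.

The distribution function of $|Y_i-Y_i'|$ is then at least $0.95$ at $s_i$, so Lemma S3 applies with $\rho=\rho_{ij}$. Also $P(|Y_i-Y_i'|>2M_0+6)\le0.02+P(|\Lambda|>6)<0.03$. Hence $s_i\le2M_0+6$ and $\rho_{ij}\le20M_0+60$.

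For every $\rho$, the function $\arctan(\cdot/\rho)$ has total variation $\pi$. Integration by parts gives a bound that is uniform in $\rho$, so
$$|S_{ij}-\bar S_{ij}(\rho_{ij})|\le\pi x<4\sqrt\lambda .$$
Together with Lemma S3 this proves (i). In case (ii) it gives $pq\le160\rho_{ij}^3\sqrt\lambda$, and $p\wedge q\le2pq$. ∎

### S2.2 The exceedance score

Each $Y_i$ has a positive density. Define $\xi_i(u)$ by $P(Y_i>\xi_i(u))=u$, and put
$$\kappa_{ij}(u,v)=P\big(Y_j>\xi_j(u),\,Y_i>\xi_i(v)\big)-uv .$$
This vanishes for independent nodes.

**Lemma S4.** *Let $j\rightsquigarrow i$, $0<u\le1/2$ and $v\in[1/4,3/4]$. Then*
$$c\min\{p,e^{-\xi_j(u)}\}\le\kappa_{ij}(u,v)\le p,\qquad \kappa_{ji}(u,v)\le pu .$$
*Moreover, $\xi_j(1/2)\le M_0+2$, and $e^{-\xi_j(u)}\ge(u/Ee^{b\varepsilon_j})^{1/b}$ for every $b\in(0,1]$.*

*Proof.* Let $\Gamma(x,y)$ be the covariance of the indicators of $\{X_j>x\}$ and $\{X_i>y\}$. Put $s=e^{-x}$, $t=e^{-y}$ and $r=s\wedge pt$. By (S1), $P(X_j\le x,X_i\le y)=e^{-s-t+r}$. Hence $\Gamma(x,y)=e^{-s-t}(e^r-1)$, and since $r\le s$,
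$$e^{-s-t}r\le\Gamma(x,y)\le e^{-t}(1-e^{-r})\le pte^{-t}\le p\,P(X_i>y).$$
Because $\varepsilon_i$ and $\varepsilon_j$ are independent,
$$\kappa_{ij}(u,v)=E\,\Gamma(\xi_j(u)-\varepsilon_j,\ \xi_i(v)-\varepsilon_i).$$
Thus $\kappa_{ij}(u,v)\le pv$ for all $u,v\in(0,1)$. This gives both upper bounds, as $\kappa_{ji}(u,v)=\kappa_{ij}(v,u)$.

For every node $k$ we have $P(|Y_k|>M_0+2)\le0.01+P(|G|>2)<1/4$. So $|\xi_k(v)|\le M_0+2$ and $\xi_j(u)\ge-M_0-2$. Restrict the expectation above to the event $|\varepsilon_i|,|\varepsilon_j|\le M_0$. There $s\le C$, $c\le t\le C$ and $s\ge ce^{-\xi_j(u)}$, which proves the lower bound.

Finally, $P(X_j>x)\le1\wedge e^{-x}\le e^{-bx}$. Therefore $u\le e^{-b\xi_j(u)}Ee^{b\varepsilon_j}$. ∎

**Lemma S5.** *Fix an ordered pair of nodes and put $v_\pm=1/2\pm\sqrt\lambda$. With probability at least $1-13e^{-L}$,*
$$n\kappa_{ij}(k/n,v_-)-5\sqrt{kL'}\le K_{ij}(k)\le n\kappa_{ij}(k/n,v_+)+5\sqrt{kL'}$$
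*holds for $(k,L')=(n/2,L)$ and for all $(k,L')=(k_m,L_m)$.*

*Proof.* Let $I^\pm=\{t:Y_i^t>\xi_i(v_\pm)\}$. By Hoeffding's inequality, $I^-\subseteq I_i(n/2)\subseteq I^+$ outside an event of probability at most $2e^{-L}$.

Fix $(k,L')$, so that $L\le L'\le k$, and let $I=\{t:Y_j^t>\xi_j(k/n)\}$. The sets $I$ and $I_j(k)$ are nested, so their symmetric difference has $\big||I|-k\big|$ elements. Apply (S3) to both tails of $|I|$, to the upper tail of $|I\cap I^+|$ and to the lower tail of $|I\cap I^-|$. Outside a further event of probability at most $4e^{-L'}$,
$$|I_j(k)\cap I_i(n/2)|\le n\kappa_{ij}(k/n,v_+)+kv_++4\sqrt{kL'},$$
and the corresponding lower bound holds with $v_-$. Since $k\sqrt\lambda\le\sqrt{kL'}$, the stated inequalities follow. The total exceptional probability is at most $(2+4+4\sum_m m^{-2})e^{-L}<13e^{-L}$. ∎

### S2.3 The quantile score

**Lemma S6.** *Let $j\rightsquigarrow i$ with $\gamma\le q\le1/2$. Suppose that some $z\ge0$ satisfies*
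$$P(\varepsilon_j-\varepsilon_i>z)\le\lambda\qquad\text{and}\qquad\log(\gamma/\lambda)\ge z+6M_0+7. \tag{S6}$$
*Then $Q_{ij}>0$ with probability at least $1-3e^{-L}$.*

*Proof.* Let $U=D+\varepsilon_i-\varepsilon_j$ and $y=\log(\gamma/(32\lambda))\ge0$. By (S2),
$$\begin{aligned}
P(U<-z-\log2)&\le\lambda,\\
P(U>y-2M_0)&\ge0.98\,q/(q+e^y)\ge\gamma e^{-y}/2=16\lambda,\\
P(U>2M_0+1)&\le0.02+q/(q+e)<1/4 .
\end{aligned}$$
Apply (S3) to the first count with $k=L$, and to a binomial minorant of the second with $k=16L$. Apply Hoeffding's inequality to the third. With probability at least $1-3e^{-L}$,
$$U_{(4L)}\ge-z-\log2,\qquad U_{(n+1-4L)}>y-2M_0,\qquad U_{(n/2+1)}\le2M_0+1 .$$
Then $Q_{ij}\ge\log(\gamma/\lambda)-z-6M_0-2-\log64>0$. ∎

### S2.4 Proof of Theorem 1

Put $\bar\lambda=\{L+2\log\log_2(1/\lambda)\}/n$. Let $c_0$ be a sufficiently small constant depending on the class, and assume that
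$$\lambda\le c_0/(R_w+R_s),\qquad\text{and also}\quad\bar\lambda\le c_0/R_w\ \text{ if }0<a<1. \tag{S7}$$
We show that ATree then fails with probability at most $16d^2e^{-L}$.

**Condition (S6).** In the last three rows of Table 1, (S7) implies (S6).

- For $\mathcal N_a(M)$ with $2<a<\infty$, take $z=a^{-1}\log(M^2/\lambda)$. The second part of (S6) reads $(1-1/a)\log(1/\lambda)\ge\log(1/\gamma)+C$.
- For $\mathcal N_G(\sigma)$, take $z=2\sigma\sqrt{\log(1/\lambda)}$. The second part of (S6) holds if $\sqrt{\log(1/\lambda)}\ge\sigma+\sqrt{\log(1/\gamma)+C}$. This follows from $\log(1/\lambda)\ge\log(1/\gamma)+2\sigma\sqrt{\log(1/\gamma)}+\log(1/c_0)$.
- For $\mathcal N_\infty(M)$, take $z=2M$.

We work on the event where the conclusions of Corollary S1 and Lemma S5 hold for all pairs. In these three rows, we also require the conclusion of Lemma S6 for all pairs to which it applies. The complement has probability at most
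$$\{2d+(1+13+\tfrac32)d(d-1)\}e^{-L}\le16d^2e^{-L}.$$

We verify the hypotheses of Lemma S1. By Corollary S1, every pair decided in Step 1 is decided correctly. Consider a pair that is not decided there.

**Case 1: neither node is an ancestor of the other.** Here $\kappa_{ij}=\kappa_{ji}=0$. By Lemma S5, $K_{ij}(n/2)\le5n\sqrt\lambda<n\lambda^{1/4}$, and both exceedance scores are at most $5\sqrt{k_mL_m}$ at each level. No edge is added.

**Case 2: $j\rightsquigarrow i$ and $p\ge1/2$.** Corollary S1 gives $\gamma\le q\le C_1\sqrt\lambda$. In the first three rows of Table 1, this contradicts (S7). In the other rows, Lemmas S4 and S5 give $K_{ij}(n/2)\ge n(c-5\sqrt\lambda)>n\lambda^{1/4}$. So Step 2 applies, and it adds $j\to i$ by Lemma S6.

**Case 3: $j\rightsquigarrow i$ and $p<1/2$.** Corollary S1 gives $p\le C_1\sqrt\lambda$. Then $K_{ij}(n/2)\le n(C_1+5)\sqrt\lambda<n\lambda^{1/4}$, so Step 3 applies. Put $u_m=k_m/n\le1/\log(1/\lambda)$. For small $c_0$,
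$$K_{ji}(k_m)\le pk_m+5\sqrt{k_mL_m}\le(C_1\sqrt{u_m}+5)\sqrt{k_mL_m}\le6\sqrt{k_mL_m}.$$
Hence $i\to j$ is not added.

It remains to show that $j\to i$ is added if it is an edge of $\mathcal T$. In that case $\delta\le p\le C_1\sqrt\lambda$, which contradicts (S7) for $\mathcal N_0(M)$. For the other classes put $b=a$ if $0<a<1$, and $b=1$ otherwise. Then $Ee^{b\varepsilon_j}\le C$. By Lemmas S4 and S5, there is $c_1>0$ such that it suffices to find a level with
$$c_1\min\{\delta,u_m^{1/b}\}>11\sqrt{u_mL_m/n}. \tag{S8}$$

If $b=1$, fix $m$ with $c_12^m>11\sqrt{2^m(1+2\log m)}$. This level is available for small $c_0$. Since $u_m=2^m\lambda$, $L_m\le(1+2\log m)L$ and $\lambda\le c_0\delta$, it satisfies (S8).

If $b<1$, fix $C_2\ge2$ with $c_1C_2>11\sqrt{2C_2}$. We have $\lambda\le\bar\lambda\le\lambda\{1+2\log\log_2(1/\lambda)\}$. So for small $c_0$ the interval
$$\big[C_2\bar\lambda^{b/(2-b)},\ 2C_2\bar\lambda^{b/(2-b)}\big]$$
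lies in $[2\lambda,1/\log(1/\lambda)]$ and contains some $u_m$. As $m\le\log_2(1/\lambda)$, we have $L_m/n\le\bar\lambda$. Therefore
$$\sqrt{u_mL_m/n}\le\sqrt{2C_2}\,\bar\lambda^{1/(2-b)},\qquad u_m^{1/b}\ge C_2\bar\lambda^{1/(2-b)} .$$
Together with $\bar\lambda\le c_0\delta^{2-b}$, this gives (S8). For the single level $k_1=\lceil C_2n\lambda^{b/(2-b)}\rceil$ with $L_1=L$, the whole proof applies with $\lambda$ in place of $\bar\lambda$.

By Lemma S1, ATree returns $\mathcal T$. This proves (b), because its hypotheses imply (S7) when $C$ is large.

For (a), a fixed model satisfies (2) for some $\delta,\gamma$ and has its noise in some $\mathcal N_0(M)$. So (S7) holds for all large $n$, and the error probability is then at most $16d^2n^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

## S3 Proof of the Optimality Theorem

We construct two pairs of models with different spanning trees and close distributions, one pair for weak edges and one for strong edges. We then combine independent copies of them.

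For finite measures, write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For probability measures, $H^2$ is at most twice the total variation distance and at most the $\chi^2$-divergence. It does not increase when the same Markov kernel is applied to both measures.

Throughout, $\beta=1$, the noise is i.i.d., and all variables denoted by $G$ with an index or a prime are independent standard Gumbel variables.

### S3.1 Weak edges

Let $P_0$ be the law of $Y$ when $X_1=G_1$, $X_2=G_2$ and $X_i=(X_{i-1}\vee G_i)-\log2$ for $i\ge3$. Put $p=2\delta$ and $q=1-p$. For $l\in\{2,3\}$, obtain $P_l$ by replacing $G_l$ with the standard Gumbel variable
$$\tilde G=(X_1+\log p)\vee(G_l+\log q).$$
The tree of $P_l$ is the path $2\to\dots\to d$ together with the edge $1\to l$. Its driving probabilities lie in $\{\delta,2\delta,1/2\}$, so (2) holds.

**Lemma S7.** *For every noise law, $H^2(P_2,P_3)\le16\delta$. For $0\le a<1$ and $M$ large enough in terms of $a$, there is a symmetric noise law in $\mathcal N_a(M)$ with $H^2(P_2,P_3)\le C\delta^{2-a}$. Both bounds remain valid if the noise-free value at the root is also observed.*

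*Proof.* By the triangle inequality it suffices to compare $P_l$ with $P_0$. The observations and the root value are generated from $(Y_1,\tilde G)$ by a fixed kernel, and $P_0$ arises by making $Y_1$ and $\tilde G$ independent. So we compare the joint law of this pair with the product of its margins.

The variable $w=e^{-\tilde G}=(e^{-X_1}/p)\wedge(e^{-G_l}/q)$ is the minimum of independent exponential variables with rates $p$ and $q$. Put $\ell=\log(1/p)$ and $x_w=\ell-\log w$. Splitting according to which variable is smaller shows that, given $w$, the law of $X_1$ is
$$\mu_w=p\,\Delta_{x_w}+qe^{pw}g(x)1\{x<x_w\}\,dx ,$$
where $\Delta_x$ is the point mass at $x$. Its overlap with $g$ is at least $qe^{-pw}$, whose mean is $q/(1+p)\ge1-2p$. So $P_l$ is within total variation $4\delta$ of $P_0$, which gives the first bound.

For the second bound, put $b=(1+a)/2$ and $\theta=p^a/400$. Let $\varepsilon=\varepsilon'+\ell\varepsilon''$ with independent terms, where $\varepsilon'$ has density $\frac b2e^{-b|x|}$ and $P(\varepsilon''=k)\propto\theta^{|k|}$ for $k\in\mathbb Z$. If $a>0$, then $Ee^{a|\varepsilon|}\le2b/(b-a)$. If $a=0$, then $P(|\varepsilon|>11)\le0.01$.

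The density $f$ of $\varepsilon$ satisfies $f(y-x)\le e^{b|x|}f(y)$ and $f(y-\ell)\le f(y)/\theta$. Hence $g*f\ge cf$, and
$$f(y-x)\le C\theta^{-1}e^{b|x-\ell|}\,(g*f)(y).$$
For a signed measure $\mu$, put $\|\mu\|^2=\int(\mu*f)^2/(g*f)$. Then $\|g\|=1$ and $\|\Delta_x\|\le C\theta^{-1/2}e^{b|x-\ell|/2}$. Minkowski's inequality, $g(x)\le e^{-x}$ and $e^{-x_w}=pw$ give
$$\|g1\{x>x_w\}\|\le C\theta^{-1/2}pw\,e^{b|\log w|/2}.$$
Now write
$$\mu_w-g=p\,\Delta_{x_w}-qe^{pw}g1\{x>x_w\}+(qe^{pw}-1)g .$$
Since $|qe^{pw}-1|\le p(1+w)e^{pw}$, we obtain
$$\|\mu_w-g\|^2\le Cp^2\theta^{-1}(1+w)^2e^{2pw}e^{b|\log w|}.$$
The $\chi^2$-divergence of the joint law from the product law is the integral of the left side against $e^{-w}dw$. As $b<1$ and $2p\le1/4$, it is at most $Cp^{2-a}$. ∎

### S3.2 Strong edges

Let the nodes $3,\dots,d$ form a directed path ending at node $3$, with standard Gumbel margins and driving probabilities $1/2$. Put $\gamma'=\gamma/(1-\gamma)$ and
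$$X^-=(X_3\vee G_1)-\log2,\qquad X^+=X^-\vee(G_2+\log\gamma').$$
Then $X^-$ is standard Gumbel, and the event $\mathcal E=\{X^+>X^-\}$ has probability $\gamma$.

Let $P_+$, $P_-$ and $P_*$ be the laws of $Y$ when $(X_1,X_2)$ equals $(X^-,X^+)$, $(X^+,X^-)$ and $(X^-,X^-)$, respectively. The trees of $P_+$ and $P_-$ end in $3\to1\to2$ and $3\to2\to1$, and both models satisfy (2).

**Lemma S8.** *For every noise law, $H^2(P_+,P_-)\le2\gamma$, even if the root value $X^+$ is also observed. Each class in Theorem 2 contains a symmetric noise law for which $H^2(P_+,P_-)\le C/\underline R_s$.*

*Proof.* The two constructions agree outside $\mathcal E$. This proves the first claim and settles $\mathcal N_\infty(M)$.

For the other classes we use a truncation argument of the kind familiar from sparse mixture detection (Ingster, 1997; Cai and Wu, 2014). By symmetry, $H(P_+,P_-)\le2H(P_+,P_*)$. Given $X^-$ and the upstream variables, $D=X^+-X^-$ has on $(0,\infty)$ a density of at most
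$$\gamma'e^{-X^--t},\qquad t>0. \tag{S9}$$

We will choose a vector $T$, with last coordinate $U$, from which $Y$ is generated by the same kernel under $P_+$ and $P_*$. Let $\pi_+,\pi_*$ be the two laws of $T$, and let $\nu_+,\nu_*$ be their parts on $\mathcal E$. Then $\pi_+=\pi_*-\nu_*+\nu_+$. Adding a common measure does not increase $H$, so
$$H(\pi_*,\pi_+)\le H(\pi_*,\pi_*+\nu_+)+H(\pi_*,\pi_*-\nu_*).$$
Under $P_*$ the vector $T$ will not involve $G_2$. So, by Jensen's inequality and (S9), the square of the last term is at most
$$\int(d\nu_*/d\pi_*)^2d\pi_*\le E\{P(\mathcal E\mid X^-)^2\}\le\gamma'^2Ee^{-2X^-}=2\gamma'^2 .$$
Since $(\sqrt{x+y}-\sqrt x)^2\le y\wedge(y^2/x)$, we get, for every $x^*\in(0,\infty]$,
$$H^2(P_+,P_-)\le C\Big\{\gamma^2+\nu_+(|U|>x^*)+\int_{|U|\le x^*}\Big(\frac{d\nu_+}{d\pi_*}\Big)^2d\pi_*\Big\}. \tag{S10}$$

*The classes $\mathcal N_a(M)$ with $a<\infty$.* Take $T=(X_3,\dots,X_d,X^-,U)$ with $U=Y_2-X^-$. Let the noise have a density $f$ with $Ee^{|\varepsilon|}\le C$. Given the other coordinates, $U$ has density $f$ under $\pi_*$. By (S9), its conditional density on $\mathcal E$ under $\pi_+$ is at most $C\gamma e^{-X^-}e^{-|u|}$. Hence the right side of (S10) is at most
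$$C\Big\{\gamma^2+\gamma e^{-x^*}+\gamma^2\int_{|u|\le x^*}\frac{e^{-2|u|}}{f(u)}\,du\Big\}.$$

- For $a<2$, fix $b\in(a\vee1,2)$ and take $f(u)=\frac b2e^{-b|u|}$ and $x^*=\infty$. The bound is $C\gamma^2$.
- For $a=2$, take $x^*=\log(1/\gamma)$. Let $f$ be $(x^*)^{-1}e^{-2|u|}1\{|u|\le x^*\}$ plus the missing mass spread uniformly on $[-1,1]$. Then $Ee^{2|\varepsilon|}\le2+e^2$, and the bound is $C\gamma^2\log^2(1/\gamma)$.
- For $a>2$, take $x^*=\log(1/\gamma)/(a-1)$ and $b=(a+2)/2$. Let $f$ be $e^{-(a-b)x^*-b|u|}1\{|u|\le x^*\}$, completed in the same way. Then $Ee^{a|\varepsilon|}\le2/(a-b)+e^a$. The integral is at most $Ce^{(a-2)x^*}$, so the bound is $C\gamma^{a/(a-1)}$.

*The class $\mathcal N_G(\sigma)$.* Take $N(0,\sigma^2)$ noise and $x^*=2\sigma\sqrt{\log(1/\gamma)}$. Let $T=(X_3,\dots,X_d,\bar X,U)$, where $\bar X=(X_1+X_2)/2$ and $U=Y_2-Y_1$. This choice is allowed because $\varepsilon_1+\varepsilon_2$ is independent of $\varepsilon_2-\varepsilon_1$. By (S9),
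$$\nu_+(|U|>x^*)\le\gamma'e^{-x^*}Ee^{|\varepsilon_2-\varepsilon_1|}\le C\gamma e^{-x^*}.$$

Let $\varphi$ be the $N(0,2\sigma^2)$ density, and condition on $X_3,\dots,X_d$. On the region $s>X_3-\log2$, the pair $(\bar X,U)$ has $\pi_*$-density $\frac12e^{-s}\exp(-e^{-s}/2)\varphi(u)$. The measure $\nu_+$ is concentrated on this region. Under $\nu_+$ we have $\bar X=X^-+D/2$, so by (S9) its density is at most
$$2\gamma'\,E\big[e^{X^--2s}\varphi(u-2(s-X^-))1\{s>X^-\}\bigm|X_3\big].$$
Apply Jensen's inequality, use $e^{-s}\le e^{-X^-}$, and substitute $s=X^-+t/2$. The integral in (S10) is then at most
$$4\gamma'^2\,E\big[e^{-X^-}\exp(e^{-X^-}/2)\big]\int_{|u|\le x^*}\frac1{\varphi(u)}\int_0^\infty e^{-3t/2}\varphi(u-t)^2\,dt\,du .$$
The expectation equals $4$, because $e^{-X^-}$ is standard exponential. The inner integral is at most $Ce^{-3|u|/2}$, because $t\ge|u|-|u-t|$. By convexity of $u^2/(4\sigma^2)-u$, the whole expression is at most
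$$C\gamma^2\int_0^{x^*}e^{-u/2}e^{u^2/(4\sigma^2)-u}\,du\le C\gamma^2\max\{1,e^{-x^*}/\gamma\}.$$
Finally $x^*\le\sigma^2+\log(1/\gamma)$, so $\gamma^2\le C\gamma e^{-x^*}$. Hence $H^2(P_+,P_-)\le C\gamma e^{-x^*}=C/R_s$. ∎

### S3.3 Proof of Theorem 2

Consider any pair from Lemma S7 or S8, and let $h$ be the corresponding bound on $H^2$. By the first claims of these lemmas we may take $h\le1$.

Le Cam's inequality states that $\int dP\wedge dP'\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov, 2009, Lemma 2.3). So under the uniform prior on the pair, every test based on $n$ observations errs with probability at least
$$\tfrac14(1-h/2)^{2n}\ge\tfrac14e^{-2nh}.$$
As $\eta\le1/8$, an estimator with error at most $\eta$ on spanning trees therefore needs
$$2nh\ge\log\frac1{4\eta}\ge\frac13\log\frac1\eta. \tag{S11}$$

For $d\le7$ this already gives $nh\ge c\log(d/\eta)$. For $d\ge8$, form $r=\lfloor d/4\rfloor\ge d/7$ blocks of three nodes and leave the other nodes isolated. In each block choose, independently and uniformly, one of the two three-node models. The posterior is a product over the blocks. Hence any estimator identifies all blocks with probability at most $(1-\frac14e^{-2nh})^r$. If this is at least $7/8$, then $2nh\ge\log r$. Together with (S11), this gives
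$$nh\ge c\log(d/\eta). \tag{S12}$$
Applying (S12) with $h\le C/R_w$ and with $h\le C/\underline R_s$ proves (a).

For (b), arrange the $d-3r\ge r$ remaining nodes in a directed path. Make the root of the $l$-th block a parent of the $l$-th node of this path, and give all new edges driving probability $1/3$. The observations on the path are generated from the noise-free root values of the blocks, by a kernel that does not depend on the choices within the blocks.

Thus (S12) holds for spanning trees whenever the bound $h$ remains valid with the root value observed. By Lemmas S7 and S8, this is the case for $h\le C/R_w$ and for $h\le2\gamma$. Combining these two bounds with (S11) for $h\le C/\underline R_s$ proves (b). ∎

## S4 Proof of Proposition 1

If $w_{31}\le w_{21}$, then the tree with edges $1\to3$ and $2\to3$ scores no more than the true tree. We bound $e_0=P(w_{31}\le w_{21})$ from below. The two scores have almost the same law, and the noise at node $2$ prevents them from being almost surely ordered.

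*The two laws are close.* Put $b(p)=\log\{p/(1-p)\}$. By Lemma S2, up to additive constants, $Y_2-Y_1$ and $Y_3-Y_1$ are distributed as $\Lambda\vee b(p)$ plus an independent $N(0,2\sigma^2)$ variable, with $p=\delta$ and $p=\delta(1-\gamma)$ respectively. The two values of $b(p)$ differ by at most $2\gamma$, and $P(\Lambda\le b(\delta))=\delta$.

Two normal laws with variance $2\sigma^2$ and means $x$ apart have $H^2\le x^2/(8\sigma^2)$. By joint convexity, the two laws above have $H^2\le\delta\gamma^2/(2\sigma^2)$. Since $w$ ignores additive constants, the laws of $w_{21}$ and $w_{31}$ are within total variation
$$\tau=\sqrt{n\delta\gamma^2/(2\sigma^2)} .$$

Let $m$ be a median of $w_{21}$, and put $I=1\{w_{21}\ge m\}$ and $I'=1\{w_{31}>m\}$. Then $EI\ge1/2$, $EI'\le1/2+\tau$ and $P(I>I')\le e_0$. Hence
$$E(I-I')^2\le\tau+2e_0,\qquad \operatorname{Var}I\ge\tfrac14-(\tau+e_0)^2. \tag{S13}$$

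*The noise at node 2 matters.* Let $\mathcal F$ be generated by all innovations and by the noise at nodes $1$ and $3$. Since $I'$ is $\mathcal F$-measurable, $E\operatorname{Var}(I\mid\mathcal F)\le\tau+2e_0$.

We can write $E(I\mid\mathcal F)=F(\Xi)$, where $\Xi=(X_2^t-Y_1^t)_{t\le n}$ and $F$ is the Gaussian smoothing of an indicator. Its partial derivatives are $\partial_tF(\Xi)=\sigma^{-2}E(I\varepsilon_2^t\mid\mathcal F)$. Bessel's inequality gives $\sigma^2|\nabla F(\Xi)|^2\le\operatorname{Var}(I\mid\mathcal F)$.

A law has Poincaré constant $C_P$ if $\operatorname{Var}F\le C_PE|\nabla F|^2$ for all Lipschitz $F$. The standard Laplace law has constant $4$ (Bobkov and Ledoux, 1997), and $N(0,\sigma^2)$ has constant $\sigma^2$. Such constants add under convolution and are preserved under products, by the Efron–Stein inequality (Boucheron et al., 2013, Chapter 3).

The logistic law is the image of the Laplace law under the 2-Lipschitz map $x\mapsto\operatorname{sign}(x)\log(2e^{|x|}-1)$. Each coordinate of $\Xi$ is a shift of $(\Lambda\vee b(\delta))-\varepsilon_1$, so $\Xi$ has constant $16+\sigma^2$. Therefore
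$$\operatorname{Var}I=E\operatorname{Var}(I\mid\mathcal F)+\operatorname{Var}F(\Xi)\le(2+16/\sigma^2)(\tau+2e_0).$$
With (S13), this shows that $\tau+e_0\ge c'$ for some $c'=c'(\sigma)>0$. If $n\le c/(\delta\gamma^2)$ with $c$ small, then $\tau\le c'/2$, and so $e_0\ge c'/2$. ∎
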